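# Small Minibatches Cannot Remove Ill-Conditioning. A Memory–Sample Lower Bound for Large Scale Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bounds of stochastic proximal and gradient methods grow with the condition number, even when the data are noiseless. A proximal step on a minibatch as large as the dimension $n$ removes this dependence, but it needs quadratic memory. We prove that no method with nearly linear memory can remove it. For every $\delta>0$, an algorithm that keeps $S\ge n$ bits and solves noiseless Gaussian linear regression with polynomial condition number, to constant accuracy, from $T\ge n$ independent samples must satisfy $S^2T\ge n^{4-\delta}$. The updates of the algorithm are unrestricted. Hence methods that store a few vectors need almost $n^2$ samples on problems that $n$ samples determine. This establishes, for memory up to $n^{3/2-\delta}$, the polynomial separation conjectured by Sharan, Sidford and Valiant.

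## 1 Introduction

Many learning models are fitted by solving
$$\min_{w\in\mathbb R^n}\ F(w):=\mathbb E[f(w;\xi)]+\mathbb E[h(w;\xi)]\tag{1}$$
from independent samples $\xi$, with $f$ smooth and $h$ convex. The minibatch stochastic proximal gradient method (SPG-M) of Pătrașcu, Păduraru and Irofti [1] alternates a gradient step on $f$ with a proximal step on $N$ sampled terms of $h$. Its total complexity has a statistical term and a term proportional to the condition number.

The second term persists without any noise. Consider the samples
$$\xi=(a,b),\qquad a\sim\mathcal N(0,\Sigma),\qquad b=\langle a,w^*\rangle,\tag{2}$$
with the squared or the absolute loss. Here $n$ samples determine $w^*$ for every nonsingular $\Sigma$, but the known ways to exploit this store about $n^2$ numbers. The known methods that store a few vectors, or a small minibatch, pay a power of the condition number $\kappa$ of $\Sigma$. We ask whether better stepsizes, momentum, exact minibatch solves, or any other device that fits in the same memory can avoid this cost.

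**Contributions.** $(i)$ We show that the answer is negative. On the model (2) with $\kappa$ polynomial in $n$, every algorithm with $S$ bits and $T$ samples satisfies $S^2T\ge n^{4-\delta}$ (Theorem 2). To our knowledge, this is the first polynomial gap in sample complexity between linear and quadratic memory for this model.

$(ii)$ It follows that a method which stores a minibatch of size $N$ needs about $n^2/N^2$ samples or more. Nearly linear sample complexity requires $N\ge n^{1/2-\delta}$.

$(iii)$ The main tool is a structural result. If a small signal is added to unknown random linear functions of the features, then a bounded memory algorithm can see only a few linear combinations of the rows and columns of that signal.

### 1.1 Previous work

Minibatch proximal methods are analyzed in [1, 2], and [2] treats memory as an explicit resource. On the model (2), the randomized Kaczmarz method [3] uses $\tilde{\mathcal O}(n\kappa)$ samples and accelerated SGD [4] uses $\tilde{\mathcal O}(n\sqrt\kappa)$. Kelner et al. [5] avoid most of the dependence on $\kappa$ when the spectrum consists of a few well-conditioned clusters.

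Raz [6] proved the first strong memory–sample lower bound, for linear equations over $\mathbb F_2$. Over the reals, Sharan, Sidford and Valiant [7] showed that subquadratic memory forces $\Omega(n\log\log(1/\epsilon))$ samples for accuracy $\epsilon$ when $\Sigma$ is the identity. A recent preprint [8] obtains $\Omega(n\log(1/\epsilon))$. At constant accuracy these bounds are linear in $n$.

It was conjectured in [7] that, for ill-conditioned Gaussian designs, subquadratic memory forces $n\cdot\mathrm{poly}(\kappa)$ samples. We prove such a bound when $\kappa$ is a large fixed power of $n$ and the memory is at most $n^{3/2-\delta}$. We do not settle the conjecture in its full range.

Other lower bounds concern different access models: one pass over about $n$ equations [9], exact subgradient queries to a nonsmooth function [10], and matrix–vector queries [11].

Our proof borrows two ideas. The approximation of a protocol by nonnegative functions of a few variables, and the choice of a maximal set that restores density, come from Göös et al. [12]. The second moment estimate for Fourier transforms of random projections is in the spirit of Kaufman [13].

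### 1.2 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The orthogonal projection onto $V$ is $P_V$, and $P_V^\perp=\mathrm{Id}-P_V$. The orthogonal complement of $\mathcal Y$ in $\mathcal X$ is $\mathcal X\ominus\mathcal Y$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. All maps are measurable. Asymptotic notation refers to $n\to\infty$ with the integer $L$ below fixed, and is uniform over algorithms.

**Assumption 1.** The samples are independent and follow (2), with $\|w^*\|\le1$ and $\kappa^{-1}\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$. Both $w^*$ and $\Sigma$ are unknown.

We use four standard facts.

**(F1)** Bernstein's inequality [14]. Let $u(X)=\int e^{\mathrm i\langle B,X\rangle}\mu(dB)$, where $\mu$ is a finite complex measure on $[-\Lambda,\Lambda]^D$. We say that $u$ has *bandwidth* $\Lambda$. Then $\sup|\partial^\gamma u|\le\Lambda^{|\gamma|}\sup|u|$ for every multi-index $\gamma$.

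**(F2)** For large $m$ and $p\le m/3$, a standard Gaussian $m\times p$ matrix has $j$ or more singular values below $1$ with probability at most $e^{-jm/32}$. Indeed, the matrices with least singular value at least $\sqrt m/3$ have probability at least $1/2$ [15]. A matrix with $j$ singular values below $1$ is at Frobenius distance at least $\sqrt{jm}/4$ from them, and Gaussian concentration applies.

**(F3)** Let $r$ be odd. A Haar matrix in $SO(r)$ has the eigenvalue $1$, with a uniformly distributed eigenvector. Its other eigenangles have intensity at most $r/\pi$ on $[0,\pi]$ [16, Ch. 3]. Its negative is Haar among orthogonal matrices of determinant $-1$.

**(F4)** For $i,j\le r$ and $r\ge2$, we have $\int_{\mathbb R^{i\times j}}\det(\mathrm{Id}+B^TB)^{-2r}dB\le\pi^{ij/2}$. This follows from the normalization of the matrix $t$ distribution [17].

## 2 Stochastic Algorithms with Bounded Memory

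We consider every scheme of the following form. The random seed $\rho$ is independent of the data and is not charged to memory.

> **Algorithm with $S$ bits and $T$ samples.** Start from $s_0\in\{0,1\}^S$. For $t=1,\dots,T$:
> 1. Receive a fresh sample $\xi_t$, exactly.
> 2. Update $s_t=\Phi_t(s_{t-1},\xi_t,\rho)\in\{0,1\}^S$.
>
> Return $\hat w=\Phi_{\rm out}(s_T,\rho)$.

The maps $\Phi_t$ and $\Phi_{\rm out}$ are arbitrary.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $C=\mathcal O(\delta^{-2})$ such that the following holds for all large $n$. Suppose that an algorithm with $S\ge n$ bits and $T\ge n$ samples satisfies*
$$\mathbb P\big(\|\hat w-w^*\|\le1/10\big)\ge2/3$$
*on every instance of Assumption 1 with $\kappa=n^C$. Then*
$$S^2\,T\ \ge\ n^{4-\delta}.$$

**Remark 3.** An implementation of SPG-M with minibatch size $N$ and polylogarithmic word length has $S=\tilde{\mathcal O}(Nn)$. It therefore needs $\tilde\Omega(n^{2-\delta}/N^2)$ samples, for any loss, regularizer and stepsize policy, and any inner solver that fits in this memory.

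In contrast, take $N=2n$ and let $h$ be half the squared residual. With high probability the empirical covariance dominates $\Sigma/20$. One proximal step with stepsize $\mu$ then divides the distance to $w^*$ by at least $1+\mu/(20\kappa)$. So $2n$ samples suffice with $\tilde{\mathcal O}(n^2)$ bits.

### 2.1 The hard instances

Fix an integer $L\ge6$ and suppose that $S,T\ge n$ and $S^2T\le n^{4-5/L}$. Set
$$m=\Big\lfloor\frac n{L+2}\Big\rfloor,\qquad\beta=\lceil n^{1/L}\rceil,\qquad K=\Big\lceil\frac{S+1}m\Big\rceil,\qquad R=\Big\lceil\frac Tm\Big\rceil,$$
$$r=2\beta^2KR+1,\qquad\Lambda=n^{3L},\qquad\varepsilon=n^{-3L-15}.$$
Let $\ell$ be the least integer with $\beta^\ell\ge8R$. For large $n$ we have $K^2R\le n/\beta^4$, so $1\le\ell\le L$ and
$$r\beta K\log n=o(m).\tag{3}$$

Draw independent standard Gaussian matrices $W_1,\dots,W_{\ell+1}\in\mathbb R^{r\times m}$ and a Haar orthogonal matrix $O\in\mathbb R^{r\times r}$. These stay fixed and hidden. A sample is $(g_1,\dots,g_{\ell+1},y)$, where
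$$y=\sum_{l=1}^{\ell+1}\varepsilon^{l-1}W_lg_l+\varepsilon^{\ell+1}(\mathrm{Id}-O)z\tag{4}$$
and $g_l\in\mathbb R^m$, $z\in\mathbb R^r$ are fresh standard Gaussian vectors.

Write $\mathbb P_\pm$ for the law conditioned on $\det O=\pm1$. Since $r$ is odd, the samples satisfy an exact linear relation under $\mathbb P_+$. Under $\mathbb P_-$ they satisfy none.

**Theorem 4.** *For every deterministic algorithm with $S$ bits and $T$ samples, the laws of the final state under $\mathbb P_+$ and $\mathbb P_-$ are at total variation distance $o(1)$.*

The terms $W_lg_l$ act as masks. Removing a mask along one direction $v\in\mathbb R^r$ requires knowing $W_l^Tv$ accurately, which costs about $m$ bits. Saving a linear combination of samples for later use costs as much. Section 3 shows that these are the only two ways to see below a mask. Section 4 applies this to the first $\ell$ masks, and uses the last mask to show that what remains visible does not reveal $\det O$.

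## 3 Information Retained per Minibatch

Let $I$ be a set of at most $m/4$ sample indices, and let $V\subset\mathbb R^r$ and $\mathcal X\subset\mathbb R^I$ be subspaces. A function of $Y\in\mathbb R^{r\times I}$ is a *$(V,\mathcal X)$-junta* if it depends only on $P_VY$ and $YP_{\mathcal X}$.

Fix $V$. A *reader of width $k$* is a family of nonnegative functions $p_{s,\psi}(Y)$. It is indexed by the states $s\in\{0,1\}^S$ and by $e^{o(m)}$ labels $\psi$. Each label carries a subspace $\mathcal X_\psi$ of dimension at most $k$. We require:

- **(R1)** $p_{s,\psi}$ is a $(V,\mathcal X_\psi)$-junta.
- **(R2)** $\sum_sp_{s,\psi}(Y)\le1$ for all $\psi$ and $Y$.
- **(R3)** $\sum_{s,\psi}p_{s,\psi}(Y)\le1$ for almost every $Y$ with $\|Y\|_F\le n^3$.

Think of $p_{s,\psi}(Y)$ as the probability of leaving the minibatch in state $s$ after looking only at the rows $V$ and the columns $\mathcal X_\psi$.

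In this section $p_{s,\psi}(G,Y)$ is a reader of width $\beta K$ for each $G\in\mathbb R^{m\times I}$, with a common set of labels. It does not depend on the matrix $W\in\mathbb R^{r\times m}$. We feed it $Y=WG+E$ with $G$ standard Gaussian, and construct a reader of $E/\varepsilon$ of width $K$.

### 3.1 The compression step

For every subspace $\mathcal X'\subset\mathbb R^I$ and every $k\ge1$, fix a net of its $k$-dimensional subspaces. We take accuracy $1/(2n^2)$ in the operator norm of projections, and size $e^{\mathcal O(k\dim\mathcal X'\log n)}$.

A *frame* of $\mathcal X$ is a subspace obtained from $\{0\}$ by repeatedly adding to the current subspace $\mathcal Y$ a net element of $\mathcal X\ominus\mathcal Y$. Each $\mathcal X_\psi$ has $e^{\mathcal O(\beta K^2\log n)}$ frames of dimension at most $K$.

Put $U=W^TV\subset\mathbb R^m$ and
$$\chi_{s,\psi}(G,Y)=p_{s,\psi}(G,Y)\,\mathbf 1\{\|G\|_F\le n,\ \|YP_{\mathcal X_\psi}\|_F\le n^3\}.$$
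A frame $\mathcal Y$ of $\mathcal X_\psi$ splits $G$ into the independent parts
$$H_{\mathcal Y}=P_U^\perp GP_{\mathcal X_\psi\ominus\mathcal Y},\qquad G_{\mathcal Y}=G-H_{\mathcal Y}.$$
With $s$, $\psi$ and $Y$ held fixed, define
$$\alpha_{\mathcal Y}=2^{-S}+\mathbb E\big[\chi_{s,\psi}(G,Y)\mid G_{\mathcal Y}\big].$$

The *selected frame* at $(s,\psi,G,Y)$ is the one that maximizes $2^{-m\dim\mathcal Y}\alpha_{\mathcal Y}$, with ties broken in a fixed order. Since $2^{-S}\le\alpha_{\mathcal Y}\le2$, comparison with $\{0\}$ shows that its dimension is at most $K$.

The new labels are the pairs $\phi=(\psi,\mathcal Y)$ with $\dim\mathcal Y\le K$, and $\phi$ carries the subspace $\mathcal Y$. Let $\chi_{s,\phi}$ be $\chi_{s,\psi}$ times the indicator that $\mathcal Y$ is selected. We use two kinds of indices $\iota$:

| $\iota$ | $\chi_\iota$ | $\mathcal Y_\iota$ | $\alpha_\iota$ |
|---|---|---|---|
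| $(s,\phi)$ | $\chi_{s,\phi}$ | $\mathcal Y$ | $\alpha_{\mathcal Y}$ |
| $(*,\phi)$ | $\sum_s\chi_{s,\phi}$ | $\{0\}$ | $1$ |

For both kinds, define
$$q_\iota(E)=\mathbb E_G\,\chi_\iota(G,WG+E),\qquad\Pi_\iota X=P_V^\perp XP_{\mathcal X_\psi\ominus\mathcal Y_\iota},$$
and let $\mathcal L_\iota$ be the range of $\Pi_\iota$. Its dimension is at most $r\beta K$. The *compressed reader* is
$$p^+_{s,\phi}(E/\varepsilon)=\operatorname*{ess\,inf}\big\{q_{s,\phi}(E+D):\ D\in\mathcal L_{s,\phi},\ \|\Pi_{s,\phi}(E+D)\|_F\le\varepsilon n^3\big\}.\tag{5}$$

The function $q_{s,\phi}$ is a $(V,\mathcal X_\psi)$-junta, and (5) removes its dependence on $\Pi_{s,\phi}E$. So $p^+$ satisfies (R1), and (R2) is inherited. Moreover,
$$p^+_{s,\phi}(E/\varepsilon)\le q_{s,\phi}(E)\quad\text{for a.e. }E\text{ with }\|E\|_F\le\varepsilon n^3.$$
If $\|W\|_F\le n$, then (R3) for $p$ gives
$$\sum_{s,\phi}q_{s,\phi}(E)\le1\quad\text{for a.e. }E\text{ with }\|E\|_F\le n^2.\tag{6}$$
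In that case $p^+$ is a reader of width $K$. It remains to bound the mass lost in (5).

### 3.2 High frequencies

Fix $\iota$, a value $G^\circ$ of $G_{\mathcal Y_\iota}$, and $Y$. Let $\nu=\nu_\iota[G^\circ,Y]$ be the measure with density $\chi_\iota(G^\circ+H,Y)$ with respect to the law of $H_{\mathcal Y_\iota}$. Its density is at most $1$, its mass is at most $\alpha_\iota$, and it is supported on $\|H\|_F\le n$. Put
$$\hat\nu(\Theta)=\int e^{\mathrm i\langle\Theta,H\rangle}\nu(dH),\qquad\hat\nu^*(\Theta)=\sup_{\|\Theta'\|_F\le1/n}|\hat\nu(\Theta+\Theta')|.$$

**Lemma 5.** *Let $P$ project onto a subspace of $U^\perp$ of dimension at least $m/2$. Let $X\in\mathbb R^{r\times m}$ be standard Gaussian, and fix $B\in\mathcal L_\iota$ and $\Theta_0$. Then*
$$\mathbb E\,\hat\nu^*(\Theta_0+PX^TB)\le e\cdot\det(\mathrm{Id}+B^TB)^{-m/8}.$$
*If $B$ has $k\ge1$ singular values above $n$, this expectation is also at most $\alpha_\iota n^{-km/5}$.*

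*Proof.* Expanding $e^{\mathrm i\langle\Theta',H\rangle}$ gives
$$\hat\nu^*(\Theta)\le\sum_{j\ge0}\frac{n^{-j}}{j!}\Big\|\int H^{\otimes j}e^{\mathrm i\langle\Theta,H\rangle}\nu(dH)\Big\|_F.$$
For $\Theta=\Theta_0+PX^TB$, the expected square of the $j$th norm is at most $n^{2j}J$, where
$$J=\iint e^{-\frac12\|P(H-H')B^T\|_F^2}\,\nu(dH)\,\nu(dH').$$
So the expectation in the lemma is at most $e\sqrt J$. Bounding $\nu(dH)$ by the Gaussian law gives $J\le\det(\mathrm{Id}+B^TB)^{-m/4}$, which proves the first claim.

For the second, let $A$ be a net element of $\mathcal X_\psi\ominus\mathcal Y_\iota$ that approximates the span of the top $k$ right singular vectors of $B$. Then
$$\|P(H-H')B^T\|_F\ge n\|P(H-H')P_A\|_F-1.$$

The image of $\nu$ under $H\mapsto HP_A$ has density at most $2^{km}\alpha_\iota$ with respect to the Gaussian law. This is clear for $\iota=(*,\phi)$. For $\iota=(s,\phi)$ the density is at most $\alpha_{\mathcal Y+A}$. It vanishes unless $\alpha_{\mathcal Y+A}\le2^{km}\alpha_{\mathcal Y}$, because $\mathcal Y+A$ is a frame and $\mathcal Y$ was selected.

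Using $(x-1)_+^2\ge x^2/2-1$, we obtain
$$J\le e^{1/2}\,\alpha_\iota^2\,2^{km}(1+n^2/2)^{-km/4}.$$
The claim follows for large $n$. ∎

Let $\Delta=(n/\varepsilon^{L+1})^{r\beta K}$. For an index $\iota$ with label $\phi$ and for $B\in\mathcal L_\iota$, define
$$a_\iota(B)=\Delta\;\mathbb E_{G^\circ}\int_{\mathcal L_{*,\phi}}\Big|\hat\nu_\iota\big[G^\circ,\ P_V(WG^\circ+E)+y\big](W^TB)\Big|\,dy.\tag{7}$$
This depends on $E$ only through $P_VE$. It depends on $W$ only through $P_VW$ and the displayed argument $W^TB$.

Each label $\phi$ has two sets of frequencies of the form $\{B\in\mathcal L_\iota:\|B\|>\Lambda\}$. One is common to all $\iota=(s,\phi)$, and on it we put $a=\sum_sa_{s,\phi}$. The other belongs to $\iota=(*,\phi)$, and on it we put $a=a_{*,\phi}$. Give the disjoint union of all these sets its Lebesgue measure.

Call $B$ *moderate* if $\det(\mathrm{Id}+B^TB)\le e^{40K}$, and *large* otherwise. Define the two errors
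$$\mathcal E_{\rm mod}=\int_{\rm moderate}a(B)\,dB,\qquad\mathcal E_{\rm large}=\int_{\rm large}a(B)\,dB.$$
The integrand in (7) vanishes for $\|y\|_F>n^3$. Hence (R2), (3) and (F4) give
$$a(B)\le e^{o(m)},\qquad\operatorname{vol}\{\text{moderate }B\}\le e^{o(m)}.\tag{8}$$
Neither (8) nor Lemma 5 uses (R3) or a bound on $W$.

### 3.3 The loss in compression

**Lemma 6.** *Let $u_i$ be finitely many functions of bandwidth $\Lambda'$ on $\mathbb R^D$, with $D\le n^2$. Suppose that $\sum_i|u_i|\le2^n$ everywhere, and that $\sum_i|u_i|\le4$ on the cube $\|X\|_\infty\le1/\Lambda'$. Then, for $t\le1/(n^3\Lambda')$,*
$$\sum_i\ \sup_{\|X\|_\infty\le t}|u_i(X)-u_i(0)|=\mathcal O(n^3\Lambda't).$$

*Proof.* Let $b(X)=\prod_j\big(\sin(2\Lambda'X_j)/(2\Lambda'X_j)\big)^n$. Then $|b|\le1$, and $|b|\le2^{-n}$ outside the cube. So the functions $v_i=bu_i$ have bandwidth $3n\Lambda'$ and satisfy $\sum_i|v_i|\le4$ everywhere.

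Applying (F1) to $\sum_ic_iv_i$ with $|c_i|=1$ gives $\sum_i|\partial^\gamma v_i(0)|\le4(3n\Lambda')^{|\gamma|}$. By Taylor's series,
$$\sum_i\sup_{\|X\|_\infty\le t}|v_i(X)-v_i(0)|\le4\big(e^{3n\Lambda'tD}-1\big).$$
Finally, $b(0)=1$ and $b\ge1-\Lambda't$ on $\|X\|_\infty\le t$. There $|u_i-v_i|\le2\Lambda't|v_i|$, and the claim follows. ∎

**Lemma 7.** *Let $\|W\|_F\le n$. Let $P_VE$ be fixed, and let $P_V^\perp E$ be Gaussian with covariance at least $(\varepsilon^{L+1}/n)^2$ times the identity. Then*
$$\mathbb E\Big[\mathbf 1\{\|E\|_F\le\varepsilon n^3\}\sum_{s,\phi}\big(q_{s,\phi}(E)-p^+_{s,\phi}(E/\varepsilon)\big)\Big]\le\mathcal O(n^{-4})+2(\mathcal E_{\rm mod}+\mathcal E_{\rm large}).$$

*Proof.* The function $D\mapsto q_\iota(E+D)$ on $\mathcal L_\iota$ is bounded and has compact support. We have $WH_{\mathcal Y_\iota}\in\mathcal L_\iota$, because $P_VWP_U^\perp=0$. Substituting $y=WH_{\mathcal Y_\iota}+D$ shows that its Fourier transform at $B$ has modulus at most
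$$\mathbb E_{G^\circ}\int_{\mathcal L_\iota}\big|\hat\nu_\iota[G^\circ,\ WG^\circ+E+y](W^TB)\big|\,dy.\tag{9}$$
Let $e_\iota(E)$ be the integral of (9) over $\|B\|>\Lambda$, and let $e(E)=\sum_\iota e_\iota(E)$.

The quantity (9) depends on $P_V^\perp E$ only through $P_V^\perp EP_{\mathcal Y_\iota}$, which has density at most $\Delta$. Its expectation is therefore at most $a_\iota(B)$. Hence
$$\mathbb E\,e(E)\le\mathcal E_{\rm mod}+\mathcal E_{\rm large}.$$

If $e(E)>1$, the sum in the lemma is at most $e(E)$, by (6). So suppose that $e(E)\le1$ and $\|E\|_F\le\varepsilon n^3$. Keeping only the frequencies $\|B\|\le\Lambda$ gives functions $u_\iota$ of bandwidth $\Lambda$ on $\mathbb R^{r\times I}$ with
$$|q_\iota(E+\Pi_\iota X)-u_\iota(X)|\le e_\iota(E)$$
almost everywhere. By Fubini's theorem and continuity, the bounds on the $u_\iota$ below hold for almost every $E$ and all $X$ in the stated ranges. By (R2), $\sum_\iota|u_\iota|\le e^{o(m)}\le2^n$ everywhere.

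First take the indices $(*,\phi)$. By the junta property, $q_{*,\phi}(E+\Pi_{*,\phi}X)=q_{*,\phi}(E+P_V^\perp X)$. The last argument does not depend on $\phi$. So (6) gives $\sum_\phi|u_{*,\phi}|\le2$ on $\|X\|_\infty\le1/\Lambda$, and Lemma 6 yields
$$\sum_\phi\ \sup_{\|X\|_\infty\le1/(n^4\Lambda)}|u_{*,\phi}(X)|\le3.$$

Now take the indices $(s,\phi)$ and put $\Lambda'=n^5\Lambda$. If $\|X\|_\infty\le1/\Lambda'$, then $\|\Pi_{s,\phi}X\|_\infty\le1/(n^4\Lambda)$. The projection $\Pi_{s,\phi}$ does not depend on $s$, and $q_{*,\phi}=\sum_sq_{s,\phi}$. Therefore
$$\sum_{s,\phi}|u_{s,\phi}(X)|\le\sum_\phi|u_{*,\phi}(\Pi_{s,\phi}X)|+e(E)\le4.$$
The shifts $D$ in (5) have $\|D\|_\infty\le2\varepsilon n^3$. Lemma 6 with $t=2\varepsilon n^3$ bounds the sum in the statement by
$$\mathcal O(n^{11}\Lambda\varepsilon)+2e(E)=\mathcal O(n^{-4})+2e(E).\qquad∎$$

## 4 Sample Complexity

We now prove Theorem 4. Round $T$ up to a multiple of $K\beta^\ell\le8\beta KR=o(m)$, so that $T\le2Rm$. Collect the vectors $g_l$ and $z$ as the columns of matrices $G_l$ and $Z$. For $\sigma\in(0,1]$ and an independent standard Gaussian matrix $\zeta$, put
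$$Y_{\ell+1}=W_{\ell+1}G_{\ell+1}+\varepsilon(\mathrm{Id}-O)Z+\sigma\zeta,\qquad Y_l=W_lG_l+\varepsilon Y_{l+1}\quad(l\le\ell).$$
The algorithm reads the columns of $G_1,\dots,G_{\ell+1}$ and $Y_1$. For $\sigma=0$ this is (4). The extra noise gives every $Y_l$ a density, so that null sets can be ignored. All estimates are uniform in $\sigma$, and we remove the noise at the end.

For $0\le l\le\ell$, cut the stream into consecutive *batches of level $l$*, each of length $K\beta^l$. A batch of positive level has $\beta$ children. Group the batches of level $\ell$ into $\mathcal O(R)$ *epochs* of at most $m/4$ samples each. When a batch is under discussion, data matrices are restricted to its columns.

### 4.1 An annotated run

For a batch $I$ of level $l$, an entering state $s_0$ and a subspace $V$, we define a family $p^I$ of functions of $Y_{l+1}$. It also depends on $W_1,\dots,W_l$ and $G_{l+1},\dots,G_{\ell+1}$. It is a reader of width $K$ when $\|W_1\|_F,\dots,\|W_l\|_F\le n$, and it always satisfies (R1) and (R2).

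At level $0$ there is one label, with subspace $\mathbb R^I$. The function $p^I_s$ is the indicator that the algorithm moves from $s_0$ to $s$. We call every batch of level $0$ *calm*.

At level $l\ge1$, let $I_1,\dots,I_\beta$ be the children. With $s_\beta=s$, put
$$p_{s,(\psi_1,\dots,\psi_\beta)}(G_l,Y_l)=\sum_{s_1,\dots,s_{\beta-1}}\ \prod_{j=1}^\beta\mathbf 1\{I_j\text{ is calm at }(s_{j-1},V)\}\;p^{I_j}_{s_j,\psi_j},\tag{10}$$
where $p^{I_j}$ has entering state $s_{j-1}$. The subspace of the label is the direct sum of those of the children.

Apply Section 3 to (10) with $W=W_l$, $G=G_l$ and $E=\varepsilon Y_{l+1}$, and let $p^I=p^+$. Call $I$ *calm at $(s_0,V)$* if both of its errors are at most $n^{-3}$. Calmness depends on $Y_{l+1}$ only through $P_VY_{l+1}$. So (10) has the reader properties, with width $\beta K$, at every level. A batch contains $\mathcal O(R)$ batches of positive level, so it has $e^{\mathcal O(\beta K^2R\log n)}=e^{o(m)}$ labels.

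The following procedure accompanies the algorithm and never alters its states. It processes the batches of level $\ell$ in order, and resets $V=\{0\}$ at the start of each epoch. A batch is *quiet* if no flag is raised in any of its proper sub-batches. Batches of level $0$ are quiet and need no action.

> **Processing a batch $I$ of level $l\ge1$.**
> 1. If $\mathcal E_{\rm large}>n^{-3}$, **STOP**. If $\mathcal E_{\rm mod}>n^{-3}$, raise a flag as described below and repeat this step with the new $V$.
> 2. If $\|G_l\|_F>n$ on $I$, **STOP**. Otherwise process the children in order.
> 3. If $I$ is quiet, let $s$ be the exit state, $\psi$ the list of the children's labels, and $\mathcal Y$ the selected frame. Give $I$ the label $\phi=(\psi,\mathcal Y)$. Continue with probability $\min\{1,\ p^I_{s,\phi}(Y_{l+1})/q_{s,\phi}(\varepsilon Y_{l+1})\}$, and otherwise **STOP**.

To *raise a flag*, draw a moderate $B$ with density $a(B)/\mathcal E_{\rm mod}$. Let $k_i$ be the number of its singular values above $n^{3i}$. Since $1\le k_L\le\dots\le k_0\le\beta^L$, there is a least $i\in\{1,\dots,L\}$ with $k_{i-1}\le\beta k_i$. The flag has *type* $(l,i)$ and *weight* $k_i$.

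Let $B^{\rm top}$ be the part of the singular value decomposition of $B$ with singular values above $n^{3(i-1)}$. Add its column space to $V$. If the total weight in the current epoch now exceeds $K$, **STOP**.

A run *survives* if it never stops. Its *record* $\omega$ lists the flags, and the exit state and label of every maximal quiet batch. Let $V_\omega\subset\mathbb R^r$ be the sum of all subspaces $V$ that were used. Let $\mathcal Y_\omega\subset\mathbb R^T$ be the direct sum of the subspaces carried by the recorded labels.

A surviving run has total weight $\mathcal O(KR)$, and therefore $\mathcal O(KR)$ batches that are not quiet. A maximal quiet batch is either a child of one of these, or one of the at most $m/(4K)$ batches of level $\ell$. Hence
$$\dim V_\omega=\mathcal O(\beta KR),\qquad\dim\mathcal Y_\omega\le m/4+\mathcal O(\beta K^2R)\le m/3.\tag{11}$$

**Lemma 8.** *Fix $G_{\ell+1}$, and fix $W_1,\dots,W_\ell$ of Frobenius norm at most $n$. For almost every $Y=Y_{\ell+1}$ with $\|Y\|_F\le n^3$, the records of surviving runs have a density $F(\omega,Y)$ with respect to a fixed measure. The function $F(\omega,\cdot)$ is a $(V_\omega,\mathcal Y_\omega)$-junta.*

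*Proof.* The reference measure is Lebesgue measure for the successive frequencies and counting measure for the other entries. We argue by induction on the level of a batch $I$. We condition on its entering data, on $G_{l+1},\dots,G_{\ell+1}$, and on $Y_{l+1}$ with $\|Y_{l+1}\|_F\le n^3$. Step 2 then ensures that $\|Y_l\|_F\le n^3$.

Suppose that Step 1 is complete. By induction and (10), the probability of reaching Step 3 with a quiet outcome $(s,\phi)$ is $q_{s,\phi}(\varepsilon Y_{l+1})$. The probability of also surviving Step 3 is therefore $p^I_{s,\phi}(Y_{l+1})$, which is a junta of the required kind.

An outcome that is not quiet has density
$$\mathbb E_{G_l}\Big[\mathbf 1\{\|G_l\|_F\le n\}\prod_jF_{I_j}\big(\omega_j,\ W_lG_l+\varepsilon Y_{l+1}\big)\Big],$$
where $F_{I_j}$ are the densities of the children's records. For each $G_l$ the integrand is a junta in $Y_{l+1}$, with subspaces determined by the record. So the expectation is one too.

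Finally, the tests and flag densities of Step 1 depend on $Y_{l+1}$ only through $P_VY_{l+1}$, for subspaces $V\subset V_\omega$. ∎

**Lemma 9.** *Under $\mathbb P_-$, the run survives with probability $1-o(1)$.*

*Proof.* There are at most $n^2$ batches. By Gaussian concentration, stops in Step 2 have total probability $o(1)$.

**Stops in Step 3.** By (F3), we may assume that $\|W_l\|_F\le n$ for all $l$ and that all singular values of $\mathrm{Id}-O$ are at least $1/n$. Consider the moment when Step 1 of a batch $I$ of level $l$ is complete. Condition on the history, on all $W$'s, on $O$ and $\zeta$, on $G_{l+1},\dots,G_{\ell+1}$, and on $P_VE$.

The columns of $G_1,\dots,G_l$ in $I$ have not yet been used. The columns of $Z$ in $I$ have been used only in Step 1 of $I$ and of its ancestors, through $P_{V'}(\mathrm{Id}-O)Z$ with $V'\subset V$.

Now $E$ is a known matrix plus $\varepsilon^{\ell-l+2}(\mathrm{Id}-O)Z$. So $P_V^\perp E$ is conditionally Gaussian. Its covariance is a Schur complement, and is at least $(\varepsilon^{L+1}/n)^2$ times the identity. Lemma 7 bounds the probability of a stop at $I$ with $\|Y_{l+1}\|_F\le n^3$ by $\mathcal O(n^{-3})$. These norm bounds hold for all batches with probability $1-o(1)$. Summing over the batches gives $o(1)$.

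**Stops in Step 1.** Fix an epoch and a state $s$. Run the epoch from $s$, with the $W$'s drawn from their prior law. We show that a stop in Step 1 then has probability at most $e^{-2Km}$. A union bound over the $2^S\le e^{Km}$ states and the $\mathcal O(R)$ epochs will finish the proof.

Such a stop involves at most $K+1$ flags. To bound its probability, we sum over their batches and integrate, over their frequencies $B_1,B_2,\dots$, the expected product of their densities. Once the frequencies are fixed, so are the subspaces $\{0\}=V_0\subset V_1\subset\cdots$. Each density is at most $n^3a(B_j)$. By (8), the sums, the integrations and any densities that we bound trivially cost a factor $e^{o(Km)}$ in all.

*Case 1: the total weight exceeds $K$.* Some type $(l,i)$ then carries weight at least $K/L^2$. Write $W_l=W'+\eta X$, where $\eta=n^{1-3i}$, $X$ is standard Gaussian, and $W'$ is an independent Gaussian matrix. The event $\|X\|_F>n$ has probability $e^{-\Omega(n^2)}$, which is negligible since $Km=o(n^2)$. Outside this event,
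$$\|\eta X^T(B_j-B_j^{\rm top})\|_F\le\eta\,n\cdot n^{3(i-1)}=1/n$$
for every flag of this type. For these flags we replace $|\hat\nu(W_l^TB_j)|$ in (7) by the upper bound
$$\hat\nu^*\big(W'^TB_j+\eta X^TB_j^{\rm top}\big).$$
Call the resulting quantity $a_j^*$. We bound the other flags by (8).

Condition on $W'$, on all parameters other than $W_l$, and on the matrices $G_1,\dots,G_{\ell+1},Z,\zeta$ and $XG_l$ of the epoch. This fixes every sample and every state of the epoch. Then $a_j^*$ is a function of $P_{V_j}X$, and the measures $\nu$ that occur in it are functions of $P_{V_{j-1}}X$.

Given $P_{V_{j-1}}X$, let $P$ project onto the orthogonal complement of $W_l^TV_{j-1}$ and of the epoch's columns of $G_l$. Its rank is at least $m-r-m/4\ge m/2$. The block $P_{V_{j-1}}^\perp XP$ is still standard Gaussian and is independent of the rest of $X$.

The matrix $\eta B_j^{\rm top}$ has $k$ singular values above $n$, where $k$ is the weight of the flag. By (R2), $\sum_s\alpha_{s,\phi}\le2$. So Lemma 5 gives
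$$\mathbb E\big[a_j^*\mid P_{V_{j-1}}X\big]\le e^{o(m)}n^{-km/5}.$$
Taking these conditional expectations from the last flag to the first bounds Case 1 by
$$e^{o(Km)}n^{-Km/(5L^2)}+e^{-\Omega(n^2)}\le e^{-3Km}.$$

*Case 2: $\mathcal E_{\rm large}>n^{-3}$ at a batch of level $l$.* Bound all earlier flags by (8), and condition as above with $X=W_l$. The first part of Lemma 5 and (F4) give
$$\mathbb E\,\mathcal E_{\rm large}\le e^{o(m)}2^S\int_{\rm large}\det(\mathrm{Id}+B^TB)^{-m/8}dB\le e^{o(m)}2^Se^{-40K(m/8-2r)}\le e^{-4Km}.$$
By Markov's inequality, Case 2 also has probability at most $e^{-3Km}$. ∎

### 4.2 Changing the determinant

*Proof of Theorem 4.* Write $\widetilde W=W_{\ell+1}$ and $\widetilde G=G_{\ell+1}$. For a record $\omega$, let $\mathcal N_\omega\subset\mathcal Y_\omega$ be spanned by the right singular vectors of $\widetilde G|_{\mathcal Y_\omega}$ with singular values below $1$.

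There are $\mathcal O(T/(\beta K))$ batches of positive level, each with $e^{\mathcal O(\beta K^2\log n)}$ choices of frame. So there are $e^{\mathcal O(KRm\log n)}$ possible subspaces $\mathcal Y_\omega$. By (11) and (F2), with probability $1-o(1)$,
$$\dim\mathcal N_\omega\le\beta KR\quad\text{for every record }\omega.$$
Let $\mathcal G$ be the event that this holds, that $\|W_l\|_F\le n$ for all $l$, and that $\widetilde G$, $Z$ and $\zeta$ have Frobenius norm at most $n^{3/2}$. It has probability $1-o(1)$.

Fix $W_1,\dots,W_\ell,\widetilde G,Z,\zeta$ as in $\mathcal G$, and fix a record $\omega$. By (11), $\dim V_\omega+\dim\mathcal N_\omega<r$. So we can choose, as a function of $P_{V_\omega}O$, a unit vector $u$ orthogonal to both $O^TV_\omega$ and $Z\mathcal N_\omega$. Define
$$O'=O(\mathrm{Id}-2uu^T),\qquad\widetilde W'=\widetilde W+\varepsilon(O'-O)Z\big(\widetilde GP_{\mathcal Y_\omega\ominus\mathcal N_\omega}\big)^\dagger,$$
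where $\dagger$ denotes the pseudoinverse.

We have $P_{V_\omega}O'=P_{V_\omega}O$. Given this matrix, Haar measure is invariant under right multiplication by the fixed reflection in $u$. Hence $O\mapsto O'$ preserves Haar measure and reverses the determinant.

For each $O$, the map $\widetilde W\mapsto\widetilde W'$ is a translation of Frobenius norm at most $2\varepsilon n^{3/2}$. On $\|\widetilde W\|_F\le n$ it changes the Gaussian density by a factor $1+o(1)$.

Let $Y$ and $Y'$ be the values of $Y_{\ell+1}$ before and after this change. Both have Frobenius norm at most $n^3$, and
$$Y'-Y=\varepsilon(O'-O)Z\Big[\big(\widetilde GP_{\mathcal Y_\omega\ominus\mathcal N_\omega}\big)^\dagger\widetilde G-\mathrm{Id}\Big].$$
Clearly $P_{V_\omega}(Y'-Y)=0$. The bracket vanishes on $\mathcal Y_\omega\ominus\mathcal N_\omega$. On $\mathcal N_\omega$ it equals $-\mathrm{Id}$, and there $(O'-O)Z$ vanishes. So $(Y'-Y)P_{\mathcal Y_\omega}=0$, and Lemma 8 gives $F(\omega,Y')=F(\omega,Y)$.

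The record contains the final state. Integrating over all variables, we obtain for every set $\mathcal A$ of states
$$\mathbb P_+(s_T\in\mathcal A)\ \ge\ (1-o(1))\,\mathbb P_-(s_T\in\mathcal A,\ \mathcal G,\ \text{the run survives})\ \ge\ \mathbb P_-(s_T\in\mathcal A)-o(1).$$
The last step uses Lemma 9. Since $\mathcal A$ is arbitrary, the total variation distance is $o(1)$, uniformly in $\sigma>0$.

It remains to let $\sigma\to0$, with $n$ and the algorithm fixed. At $\sigma=0$, the marginal law of one sample has a density, because $W_1$ is Gaussian. Translations are continuous in $L^1_{\rm loc}$. So, for each time $t$ and state $s$, the probability that the extra noise changes $\Phi_t(s,\cdot)$ tends to zero. There are finitely many pairs $(t,s)$, so the bound also holds at $\sigma=0$. ∎

### 4.3 Total complexity of regression

*Proof of Theorem 2.* Let $L=\lceil6/\delta\rceil$ and suppose that a successful algorithm has $S^2T<n^{4-\delta}$. We construct a test between $\mathbb P_+$ and $\mathbb P_-$ that uses $S'=\mathcal O(S\log^2n)$ bits and $T'=\mathcal O(T\log^2n)$ samples. For large $n$ we have $S'^2T'\le n^{4-5/L}$. We use the instances of Section 2.1 for the parameters $S'$ and $T'$.

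Write (4) as $y=Mg+\tau(\mathrm{Id}-O)z$, where $g=(g_1,\dots,g_{\ell+1})$ and $\tau=\varepsilon^{\ell+1}$. Pad with an independent standard Gaussian vector $g'$ to reach dimension $n$, and put
$$a=\frac1{3n}\,(g,\ y_1,\dots,y_{r-1},\ g'),\qquad b=y_r.$$

**The regression instance under $\mathbb P_+$.** Let $v$ be a unit vector with $Ov=v$. By (F3), the following hold with probability $1-o(1)$: $\|M\|\le2n$, $|v_r|\ge1/n$, and the other $r-1$ singular values of $\mathrm{Id}-O$ are at least $1/n$. Since $\langle v,y\rangle=\langle M^Tv,g\rangle$, we have $b=\langle a,w^*\rangle$ with $\|w^*\|\le9n^3$.

A unit vector $x\in\mathbb R^r$ with $x_r=0$ is at distance at least $|v_r|$ from the line $\mathbb Rv$. So $\|(\mathrm{Id}-O)^Tx\|\ge n^{-2}$. Thus $g$, $g'$ and the first $r-1$ entries of $\tau(\mathrm{Id}-O)z$ have a joint covariance with spectrum in $[\tau^2n^{-4},1]$.

The vector $3na$ is their image under a block triangular map. This map and its inverse have norm at most $3n$. Hence
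$$\frac{\tau^2}{81n^8}\,\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}.$$
This meets the covariance condition of Assumption 1 with $C=2(L+1)(3L+15)+9$.

**The test.** Start from $w=0$ and $D=9n^3$. In one stage, run the algorithm $\mathcal O(\log n)$ times, with independent seeds, on fresh samples $\big(a,(b-\langle a,w\rangle)/D\big)$. Choose an output $\hat w$ that lies within $1/5$ of more than half of the outputs, or $\hat w=0$ if there is none. Replace $w$ by $w+D\hat w$, and then halve $D$.

If $\|w-w^*\|\le D$, these samples satisfy Assumption 1. With probability at least $1-1/n$, a majority of the outputs are within $1/10$ of $(w^*-w)/D$, and $\hat w$ is then within $3/10$ of it. So the invariant $\|w-w^*\|\le D$ is preserved.

After $\mathcal O(\log n)$ stages, $D\le\tau/n^3$. Draw one more sample, and accept if $|b-\langle a,w\rangle|\le\tau/n^2$. The test stores only the states of its $\mathcal O(\log^2n)$ runs, which together with the seeds determine $w$.

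**The contradiction.** Under $\mathbb P_+$, with probability $1-o(1)$ the last residual has standard deviation at most $\tau/n^3$. So the test accepts with probability $1-o(1)$.

Under $\mathbb P_-$, with probability $1-o(1)$ all singular values of $\mathrm{Id}-O$ are at least $1/n$. For every $w$, the coefficient of $y_r$ in the residual is $1$. The residual is therefore Gaussian with standard deviation at least $\tau/n$, and the test accepts with probability $o(1)$.

Some fixed value of the test's randomness preserves this gap. This contradicts Theorem 4. ∎

## 5 Conclusion

Ill-conditioning has an unavoidable cost for stochastic methods with small memory. On noiseless Gaussian regression with polynomial condition number, nearly linear memory forces nearly quadratic sample complexity. The smallest minibatch that allows nearly linear sample complexity lies between $n^{1/2-\delta}$ and $2n$.

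Two parts of the conjecture in [7] remain open. The first is memory between $n^{3/2}$ and $n^2$. Our argument stops at $n^{3/2}$ because condition (3), which makes the volume factors in Section 3 negligible, fails beyond it. The second is the dependence on $\kappa$. We do not treat small condition numbers, and we do not show that the $n\sqrt\kappa$ rate of accelerated SGD is optimal.
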